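# A short proof of the convergence bound for K-step model averaging

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cong, Domeniconi, Shapiro, Zhou and Chen state, without proof, a convergence bound for their model averaging algorithm AAVG. As printed, the statement is false: it does not limit the stepsize, and a one-dimensional quadratic violates it. We give a short, self-contained proof of a corrected statement.**

For $K\ge2$ local steps we obtain their inequality with all of its constants, provided that $L\gamma K\le 1/12$ and that their undefined constant $M_G$ is set to $20M_V$. The stepsize restriction is necessary up to its numerical constant. The proof follows only the mean and the variance of a single learner. For $K=1$ we determine exactly when the inequality holds. We also reduce their theorem on the optimal $K$ to one identity.

## I. Introduction

Periodic model averaging, also called local SGD, reduces communication in distributed training. Each of $P$ learners takes $K$ stochastic gradient steps, and then the models are averaged. The main theorem of Cong et al. [2, Theorem 1] bounds the gradient norms at the averaged models for a smooth non-convex objective. Its proof is omitted there.

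There are two main approaches to bounds of this type. The first follows a virtual average of the learners at every local step and controls their disagreement (e.g., see [8], [10], [13]). The second applies smoothness once per round and expands the update over all learners and steps (e.g., see [3], [6], [14]). The order of the bound is known from these works, and we claim no new rate. The closest statement is that of Zhou and Cong [14], whose noise term is larger by a factor of order $K$.

Our proof uses the fact that, within a round, the learners are independent copies of one SGD run. Averaging therefore keeps the mean of that run and divides its variance by $P$. Each of these two quantities has a direct estimate, and no cross term arises between them.

Several ingredients are borrowed:

- Using polarization to absorb the local gradient norms is standard (e.g., see [3], [14]).
- Wang et al. [11] split a round into mean and variance for strongly convex objectives, and Glasgow et al. [4] study the bias of a single run.
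- Our variance recursion is the analogue of the convex estimates in [7], [12] (see [9] for weakly convex objectives). It uses the expansion factor $1+L\gamma$ of a gradient step, as in [5].

Our contribution is to combine these into a short proof that reaches the constants of [2], and to identify the hypotheses that those constants need. **We do not prove Theorem 1 of [2] under its printed hypothesis alone, because that statement is false.**

Section II states the bound and gives counterexamples. Section III proves the corrected theorem, and Section IV treats the choice of $K$. Section V compares the proof with earlier ones, and Section VI concludes.

## II. Model averaging and the stated bound

### A. The AAVG algorithm

Fix a stepsize $\gamma>0$, a batchsize $B$ and a starting point $\widetilde w_1\in\mathbb R^d$. In round $n$, each learner starts from $z_0=\widetilde w_n$ and computes

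$$z_{k+1}=z_k-\frac{\gamma}{B}\sum_{b=1}^B\nabla F(z_k;\xi_{k,b}),\qquad 0\le k<K.$$

The next model $\widetilde w_{n+1}$ is the average of the $P$ endpoints $z_K$. All samples $\xi$ are independent and identically distributed. For a random vector we write $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. The assumptions are those of [2].

**Assumption 1.** $F$ is differentiable and $\nabla F$ is $L$-Lipschitz, with $L>0$.

**Assumption 2.** $F\ge F^*$ on an open set containing the iterates.

**Assumption 3.** $\mathbb E_\xi\nabla F(w;\xi)=\nabla F(w)$ for every $w$.

**Assumption 4.** $\operatorname{Var}_\xi\nabla F(w;\xi)\le M+M_V\|\nabla F(w)\|^2$ for every $w$, with $M,M_V\ge0$.

The iterates then have finite second moments, so all expectations below are finite. Put

$$G_N=\frac1N\sum_{n=1}^N\mathbb E\|\nabla F(\widetilde w_n)\|^2,\qquad \Delta=F(\widetilde w_1)-F^*,\qquad \tau=L\gamma K,$$

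$$\mathcal E=\frac{L\gamma M}{B}\Big(\frac1P+\frac\tau2\Big),\qquad R=\frac{PL\gamma K+1}{PL\gamma(K-1)+1}>1.$$

Theorem 1 of [2] asserts that the condition

$$B\ge L\gamma M_G\Big(\tau+\frac1P\Big)\tag{1}$$

implies, for every $N$,

$$G_N\le\Big[\frac{2\Delta}{N(K+1)\gamma}+\mathcal E\Big]R.\tag{2}$$

The constant $M_G$ is not defined in [2]. In the notation of Bottou et al. [1] it would be $M_V+1$.

### B. Why the hypothesis must change

**Proposition 1.** *(a) If $L\gamma(K-1)\ge1$, then (2) fails on a quadratic, for all $B$, $P$ and $N$. Hence (1) does not imply (2) for any $M_G$ independent of $K$ and $\gamma$.*

*(b) With $M_G=M_V+1$, condition (1) does not imply (2) for any fixed $K$, even for arbitrarily small stepsizes.*

*Proof.* Take $F(w)=Lw^2/2$, $F^*=0$ and $\widetilde w_1=1$. Let $\nabla F(w;\xi)=Lw(1+\sqrt{M_V}\,\xi)$, where $\xi$ is a uniform random sign. The assumptions hold with $M=0$.

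Write $h=L\gamma$. Each local step multiplies the iterate by an independent factor with mean $1-h$ and variance $h^2M_V/B$. Thus $\mathbb E\widetilde w_{n+1}^2=r^n$, where

$$r=\Big(1-\frac1P\Big)(1-h)^{2K}+\frac1P\Big((1-h)^2+\frac{h^2M_V}{B}\Big)^K,$$

and (2) becomes

$$h(K+1)\,(1+r+\dots+r^{N-1})\le R.\tag{3}$$

(a) Here $R<K/(K-1)\le hK$, so (3) fails. For $h=1/(K-1)$ the right side of (1) is at most $3M_G/(K-1)$, so (1) holds once $K$ is large.

(b) Take $P=B=1$, $h$ small, and $M_V+1=1/(h(hK+1))$. Then (1) holds with equality, and $r=1-hK+O(h^2)$. As $N\to\infty$ and then $h\to0$, the left side of (3) tends to $(K+1)/K$, while $R\to1$. □

For example, take $L=\gamma=P=N=1$, $K=2$ and any $B\ge3M_G$. Then (1) holds and (2) reads $1\le1/2$.

## III. Convergence from one learner

### A. Sparse communication

**Theorem 1.** *Let $K\ge2$ and let Assumptions 1–4 hold.*

*(a) If $L\gamma K\le1/12$ and (1) holds with $M_G=20M_V$, then (2) holds for every $N$, even with $R$ replaced by $1$.*

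*(b) More generally, put $\eta=\frac{L\gamma M_V}{B}\big(\tau+\frac1P\big)$. Suppose that $\tau<1$ and*

$$\kappa:=\tau+\frac{\tau^2}2+\frac{3\eta}{2(1-\tau)^2}\le1.$$

*Then for every $N$,*

$$\Lambda\,G_N\le\frac{2\Delta}{NK\gamma}+\frac{\mathcal E}{1-\tau},\qquad\text{where }\ \Lambda=1+(1-\kappa)\Big(\frac19+\frac1K\Big).\tag{4}$$

*Proof.* We prove (b) and then deduce (a). Dividing $F$ and its stochastic gradients by $L$, and multiplying $\gamma$ by $L$, preserves the iterates and divides both sides of (4) by $L^2$. So we may assume $L=1$.

Condition on the start $x=\widetilde w_n$ of a round, and follow one learner $z_0=x,z_1,\dots,z_K$. Write

$$g_k=\nabla F(z_k),\qquad g=g_0,\qquad Q=\frac1K\sum_{k=0}^{K-1}\mathbb E\|g_k\|^2,\qquad t_k=\frac kK,\qquad\lambda=\frac1{1-\tau}.$$

*Step 1: mean and variance.* Since $\mathbb Ez_k-x=-\gamma\sum_{i<k}\mathbb Eg_i$, Cauchy–Schwarz gives

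$$\|\mathbb Ez_k-x\|^2\le\tau^2t_kQ\qquad(k\le K).\tag{5}$$

Any $c$-Lipschitz map $\phi$ satisfies $\operatorname{Var}\phi(X)\le\mathbb E\|\phi(X)-\phi(\mathbb EX)\|^2\le c^2\operatorname{Var}X$. The map $w\mapsto w-\gamma\nabla F(w)$ is $(1+\gamma)$-Lipschitz, so by the law of total variance,

$$\operatorname{Var}z_{k+1}\le(1+\gamma)^2\operatorname{Var}z_k+\frac{\gamma^2}{B}\big(M+M_V\mathbb E\|g_k\|^2\big).$$

For $k\le K$ we have $(1+\gamma)^{2k}\le e^{2k\gamma}\le\frac{1+k\gamma}{1-k\gamma}\le1+2\lambda k\gamma\le\lambda^2$. Hence the weights $(1+\gamma)^{2i}$ with $0\le i<k$ are each at most $\lambda^2$, and their geometric sum is at most $\lambda k$. Unrolling from $\operatorname{Var}z_0=0$ gives

$$\operatorname{Var}z_k\le\frac{\gamma\tau}{B}\big(\lambda Mt_k+\lambda^2M_VQ\big).\tag{6}$$

Adding (5) and (6), we obtain

$$\mathbb E\|g_k-g\|^2\le\mathbb E\|z_k-x\|^2\le ut_k+v,\tag{7}$$

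where $u=\tau^2Q+\lambda\gamma\tau M/B$ and $v=\lambda^2\gamma\tau M_VQ/B$.

*Step 2: descent.* The next model $x^+$ is the average of $P$ independent copies of $z_K$. The smoothness inequality $F(y)\le F(x)+\langle g,y-x\rangle+\frac12\|y-x\|^2$ therefore gives

$$\mathbb EF(x^+)\le F(x)-\gamma\sum_{k<K}\mathbb E\langle g,g_k\rangle+\frac12\|\mathbb Ez_K-x\|^2+\frac{\operatorname{Var}z_K}{2P}.\tag{8}$$

Define

$$J=\frac2K\sum_{k<K}\mathbb E\langle g,g_k\rangle+\frac u2+\frac{3v}2.$$

Inserting (5) and (6) with $k=K$ into (8), we find

$$\begin{aligned}\frac2\tau\big(F(x)-\mathbb EF(x^+)\big)&\ge J-\frac u2-\frac{3v}2-\tau Q-\frac{\gamma}{BP}\big(\lambda M+\lambda^2M_VQ\big)\\&\ge J-\kappa Q-\lambda\mathcal E.\end{aligned}\tag{9}$$

Now average the identity $2\langle g,g_k\rangle=\|g\|^2+\|g_k\|^2-\|g_k-g\|^2$ over $k<K$. By (7), and because the $t_k$ average to at most $1/2$,

$$J\ge\|g\|^2+Q.\tag{10}$$

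*Step 3: the constants.* Estimates (9) and (10) already give (4) with $1$ in place of $\Lambda$. To gain the factor $\Lambda$ we use that (7) is smaller for early steps. Let $s=\frac23-\frac1{2K}$. Then

$$\frac1K\sum_{k=1}^{K-1}\sqrt{t_k}\le s,\qquad\frac1K\sum_{k=1}^{K-1}\frac1{\sqrt{t_k}}\le2-\frac1{\sqrt K}-\frac1K\le3s.$$

The first bound is the trapezoid rule for the concave function $\sqrt t$. The second follows from $\sum_{k=1}^Kk^{-1/2}\le2\sqrt K-1$.

For $k\ge1$, Young's inequality gives

$$2\langle g,g_k\rangle\ge\big(2-2s\sqrt{t_k}\big)\|g\|^2-\frac{\|g_k-g\|^2}{2s\sqrt{t_k}},$$

and for $k=0$ the left side equals $2\|g\|^2$. Averaging, and using (7) and $K\ge2$, we get

$$J\ge(2-2s^2)\|g\|^2=\Big(\frac{10}9+\frac4{3K}-\frac1{2K^2}\Big)\|g\|^2\ge\Big(\frac{10}9+\frac1K\Big)\|g\|^2.\tag{11}$$

Adding $\kappa$ times (10) to $1-\kappa$ times (11) shows that $J-\kappa Q\ge\Lambda\|g\|^2$. Substitute this into (9), take full expectations and sum over the $N$ rounds. The values of $F$ telescope to at most $\Delta$, which proves (4).

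Under the hypotheses of (a) we have $\lambda\le12/11$ and $\eta\le1/20$, so

$$\kappa\le\frac1{12}+\frac1{288}+\frac3{40}\cdot\frac{144}{121}<\frac2{11}.$$

Hence $\Lambda\ge\frac{12}{11}+\frac9{11K}\ge\max\{\lambda,\frac{K+1}K\}$ for $K\ge2$. Dividing (4) by $\Lambda$ proves (a). □

### B. Averaging after every step

For $K=1$ the algorithm is minibatch SGD, and the correct hypothesis can be given exactly.

**Proposition 2.** *Let $K=1$ and fix $L,M_V,\gamma,B,P$. Then (2) holds for all $N$ and all problems satisfying Assumptions 1–4 if and only if*

$$\Big(1+\frac{M_V}{BP}\Big)(1+PL\gamma)\le2P.\tag{12}$$

*Proof.* Rescale to $L=1$ and put $q=2-\gamma\big(1+\frac{M_V}{BP}\big)$. Since $R=1+P\gamma$, condition (12) is equivalent to $qR\ge2$.

Inequality (8) holds for every $K$ and $\gamma$. Here $\mathbb Ez_1-x=-\gamma g$ and $\operatorname{Var}z_1\le\gamma^2(M+M_V\|g\|^2)/B$, so summing (8) over the rounds gives

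$$qG_N\le\frac{2\Delta}{N\gamma}+\frac{\gamma M}{BP}.$$

This implies (2) when $qR\ge2$.

Conversely, the example of Proposition 1 has $r=1-\gamma q$. If (3) holds for all $N$, then $q>0$ and $2/q\le R$. □

For $M_V=0$, condition (12) says $L\gamma\le2-1/P$. For $P=B=M_V=1$ it fails at every stepsize, so Theorem 1(a) cannot be extended to $K=1$.

## IV. Choosing the averaging interval

Theorem 2 of [2] fixes $S=NK$ and assumes $aK\ge2$, where $a=PL\gamma$. The right side of (2) is then at most

$$\Phi(K)=\Big(\frac{\alpha K}{K+1}+\beta K\Big)\frac{aK+1}{a(K-1)+1},\qquad\alpha=\frac{2\Delta}{S\gamma},\quad\beta=\frac{L^2\gamma^2M}{B}.$$

The optimal $K$ there means the minimizer of $\Phi$, with $K\ge1$ treated as a real variable.

**Theorem 2.** *Let $M>0$. If $a\le1$, then $\Phi$ is strictly increasing on $[1,\infty)$. Its minimizer is thus $K=1$, or $K=2/a$ if the constraint $aK\ge2$ is enforced. If $a>1$, then $\Phi$ has a unique minimizer on $K\ge\max\{1,2/a\}$, and this minimizer exceeds $1$.*

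*Proof.* Put $c=1-1/a<1$. Since $K(K+1-c)=(K+1)(K-c)+c$,

$$\Phi(K)=\alpha+\beta(K+1)+\frac{c}{K-c}\Big(\beta+\frac{\alpha}{K+1}\Big).$$

The last term is $c$ times a positive, decreasing, strictly convex function. If $a\le1$, then $c\le0$ and $\Phi$ is strictly increasing.

If $a>1$, then $\Phi$ is strictly convex and tends to infinity, so it has a unique minimizer. For $a<2$ this minimizer is at least $2/a>1$. For $a\ge2$ we have $c\ge1/2$, and so $\Phi'(1)\le\beta\big(1-c/(1-c)^2\big)<0$. □

The stepsize and batchsize conditions add upper limits on $K$. By monotonicity or convexity, an upper limit that is exceeded simply moves the minimizer to that limit.

The interior minimum comes entirely from the factor $R$, which Theorem 1(a) shows to be unnecessary in its range. Without $R$ the bound increases with $K$. Theorem 2 is therefore a fact about $\Phi$, and does not by itself show that sparse communication speeds up convergence.

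## V. Discussion on simplicity

Steps 1 and 2 alone are a complete convergence proof of the right order, including the case $M_V>0$. Step 3 serves only to match the constants of [2].

Proofs by virtual averages [8], [10], [13] need an auxiliary sequence, a descent estimate at each local step and a bound on the disagreement between learners. They control the gradients along all $NK$ virtual iterates, so reaching $G_N$ takes a further argument. Our proof has no auxiliary sequence and never compares two learners.

Proofs by rounds expand a double sum over learners and steps. They must then separate the gradients from the noise, and the two are correlated. This costs a factor of order $K$ in the noise term of [14, Theorem 3.1], and a factor of $2$ in [3, Lemma C.1]. In (8) that expansion and separation are replaced by an exact identity for the second moment of an average, which is the only place where $P$ enters.

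The shorter argument also covers a comparable range of stepsizes. For $M_V=0$, the setting of [14], Theorem 1(b) applies whenever $\tau\le\sqrt3-1$. This is the large-$K$ limit of the range in [14]. Throughout that range our noise term is at most $4\mathcal E$, while theirs is of order $K\mathcal E$.

## VI. Conclusion and future work

The convergence bound of [2] is false under its printed hypothesis. With a stepsize restriction and a suitable $M_G$, it follows from the mean and variance of one learner.

For $K=1$ our condition is exact. For $K\ge2$ and $M_G=20M_V$, the bound holds when $L\gamma K\le1/12$ and can fail when $L\gamma(K-1)\ge1$. We have not determined the exact threshold between these two, nor the smallest admissible $M_G$.
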